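\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bhat}{\hat{\boldsymbol{\beta}}}
\newcommand{\btil}{\tilde{\boldsymbol{\beta}}}
\newcommand{\bstar}{\boldsymbol{\beta}^{*}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\X}{\mathbf{X}}

\title{A Short Proof of the Estimation Error Bound of Transfer Elastic Net}
\author{Claude}
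\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Transfer Elastic Net shrinks regression coefficients both toward zero and toward a source estimate.
We give a short proof of Tomo's $\ell_2$ error bound for it, by taking the inner product of the optimality equation with the estimation error.
The resulting bound is smaller than the original one.
The original statement contains a constant $c$ whose range is not specified.
We prove it whenever $c$ is at most the weight $\rho$ of the $\ell_1$ penalties; for every larger $c$, we show that it is false and prove a corrected version.
The same equation also yields the grouping effect, with one hypothesis fewer.
\end{abstract}

\section{Introduction}

Penalized least squares lets one build prior knowledge into a regression estimate.
The Lasso \citep{tibshirani1996} expresses sparsity by an $\ell_1$ penalty.
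The Elastic Net \citep{zou2005} adds a squared $\ell_2$ penalty, which keeps the coefficients of strongly correlated predictors close together.

In transfer learning, the prior knowledge is an estimate from a related problem.
The Transfer Lasso of \cite{takada2020} penalizes the $\ell_1$ distances to zero and to this estimate.
The Transfer Elastic Net of \cite{tomonakaki2024} places an Elastic Net penalty at each of the two points.

To define it, consider the model $\by=\X\bstar+\beps$ with a fixed design $\X\in\mathbb{R}^{n\times p}$, each of whose columns has sum $0$ and squared norm $n$.
Write $S$ for the support of $\bstar$ and $s=|S|$.
Given a source estimate $\btil\in\mathbb{R}^p$ and tuning parameters $\lambda\geq0$ and $\alpha,\rho\in[0,1]$, the estimator $\bhat$ is any minimizer of
\begin{align*}
\mathcal{L}(\bb):=\frac{1}{2n}\|\by-\X\bb\|_2^2
&+\lambda\alpha\left\{\rho\|\bb\|_1+(1-\rho)\|\bb\|_2^2\right\}\\
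&+\lambda(1-\alpha)\left\{\rho\|\bb-\btil\|_1+(1-\rho)\|\bb-\btil\|_2^2\right\}.
\end{align*}
Centering $\by$ changes $\mathcal{L}$ only by a constant, so it has no effect on $\bhat$.

\cite{takada2020} bounded $\|\bhat-\bstar\|_2$ for $\rho=1$ under a generalization of the restricted eigenvalue condition of \cite{bickel2009}, and \citet[Theorem~1]{tomo2024} extended the bound to general $\rho$.
Tomo's proof, the only earlier one we know of, augments the data as in \cite{zou2005} and \cite{hebiri2011}, and then expands $\mathcal{L}(\bstar)-\mathcal{L}(\bhat)$.

In this note, we replace the augmentation and the expansion by one inner product with the optimality equation.
This is an established technique for the Lasso and its relatives; see \citet[proof of Theorem~1]{koltchinskii2011} and \citet[Section~2.2]{huang2012}.
Here the inner product has four terms, which match the four terms defining the restricted set.
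It also retains twice the curvature that a comparison of loss values does.
Our observation is that this factor of two pays for treating the $\ell_1$ transfer penalty by a single triangle inequality.
This gives the stated bound for every $c$ for which it is true.

\section{Estimation Error Bound}

Put $\bD=\btil-\bstar$, $\bD_\alpha=(1-\alpha)\btil-\bstar$, and $\mu=2\lambda(1-\rho)$.
The restriction of a vector $\bv$ to $S$ is written $\bv_S$.
We fix $c>0$ and work under the two conditions of \cite{tomo2024}.

\begin{assumption}[Sub-Gaussian errors]
\label{ast:noise}
The entries of $\beps$ are independent, and there is $\sigma>0$ such that $\mathrm{E}[\exp(t\varepsilon_i)]\leq\exp(\sigma^2t^2/2)$ for all $i$ and all $t\in\mathbb{R}$.
\end{assumption}

\begin{assumption}[Generalized restricted eigenvalue condition]
\label{ast:gre}
Let $\mathcal{B}=\{\bv\in\mathbb{R}^p:F(\bv)\geq0\}$, where
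\begin{align*}
F(\bv):={}&c\|\bv\|_1+2(1-\rho)\|\bD_\alpha\|_2\|\bv\|_2\\
&+\alpha\rho\left(\|\bv_S\|_1-\|\bv_{S^c}\|_1\right)
+(1-\alpha)\rho\left(\|\bD\|_1-\|\bv-\bD\|_1\right).
\end{align*}
The design satisfies
\begin{align*}
\phi:=\inf_{\bv\in\mathcal{B}\setminus\{\boldsymbol{0}\}}\frac{\|\X\bv\|_2^2}{n\|\bv\|_2^2}>0.
\end{align*}
\end{assumption}

The set $\mathcal{B}$ is Tomo's $\mathcal{B}(\alpha,\rho,c,\bD)$, with all terms of its defining inequality moved to one side, and $\phi$ is Tomo's $\phi_{\mathrm{TENet}}$.
We do not need identically distributed errors, and we need Assumption~\ref{ast:gre} only for the parameters at hand.
If $\mathcal{B}=\{\boldsymbol{0}\}$, the bounds below are read as $0$.

Set
\begin{align*}
\kappa=\mu+\phi,\qquad
A=(\alpha\rho+c)\lambda\sqrt{s}+\mu\|\bD_\alpha\|_2,\qquad
C=2\lambda(1-\alpha)\rho\|\bD\|_1.
\end{align*}
In this notation, the bound and the failure probability in Theorem~1 of \cite{tomo2024} are
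\begin{gather*}
U_{\mathrm{TENet}}=\frac{A+\sqrt{D}}{\kappa},
\qquad
D=\left\{(\alpha\rho+c)\lambda\sqrt{s}+\alpha\mu\|\bD_\alpha\|_2\right\}^2+\kappa C,\\
\nu=2p\exp\left(-\frac{nc^2\lambda^2}{2\sigma^2}\right).
\end{gather*}
We prove that the bound holds even after the square is deleted from $D$.

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ast:noise} and~\ref{ast:gre} hold.
If $c\leq\rho$, then, with probability at least $1-\nu$,
\begin{align}
\label{eq:main}
\|\bhat-\bstar\|_2\leq\frac{A+\sqrt{\kappa C}}{\kappa}\leq U_{\mathrm{TENet}}.
\end{align}
If $c>\rho$, the first inequality holds with the same probability once $A$ is replaced by $A+(c-\rho)\lambda\sqrt{p-s}$.
\end{theorem}

Substituting $\alpha=1$ or $\rho=1$ gives bounds for the two earlier estimators.

\begin{corollary}
\label{cor:special}
Let Assumptions~\ref{ast:noise} and~\ref{ast:gre} hold with $c\leq\rho$.
With probability at least $1-\nu$,
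\begin{align*}
\|\bhat-\bstar\|_2&\leq\frac{(\rho+c)\lambda\sqrt{s}+\mu\|\bstar\|_2}{\mu+\phi}
&&\text{if $\alpha=1$ (Elastic Net),}\\
\|\bhat-\bstar\|_2&\leq\frac{(\alpha+c)\lambda\sqrt{s}}{\phi}+\sqrt{\frac{2\lambda(1-\alpha)\|\bD\|_1}{\phi}}
&&\text{if $\rho=1$ (Transfer Lasso).}
\end{align*}
\end{corollary}

The first bound is half of $U_{\mathrm{ENet}}$ in \citet[Corollary~2]{tomo2024}.
The second is at most $U_{\mathrm{TLasso}}$ in that corollary, which is the bound of \cite{takada2020}, and is half of it when $\btil=\bstar$.
For the ordinary Lasso, this halved constant is known; see \citet[Section~3.1]{huang2012}.

\begin{remark}
Theorem~\ref{thm:main} covers more than the argument in \cite{tomo2024} does.
That argument drops the term $\lambda(c-\alpha\rho)\|\bhat_{S^c}\|_1$, a step that is valid for $c\leq\alpha\rho$.
Its final quadratic inequality then gives $(A+\sqrt{A^2+\kappa C})/\kappa$, which is $U_{\mathrm{TENet}}$ with $\mu$ in place of $\alpha\mu$ in $D$.
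The extra $\alpha$ may be a misprint, but \eqref{eq:main} proves the bound with or without it.
\end{remark}

We now turn to the range of $c$, which the original statement leaves unrestricted.
The next proposition shows that the statement is false for every $c>\rho$, so the condition $c\leq\rho$ in \eqref{eq:main} cannot be relaxed.
It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:range}
Fix $\lambda>0$, $\alpha,\rho\in[0,1]$, $c>\rho$, $s\geq0$, and the $s$ non-zero entries of $\bstar$.
There is a sequence of models with $p\to\infty$, i.i.d.\ Gaussian errors, $\X^\top\X/n=\mathbf{I}$, and $\btil=\bstar$, along which
\begin{align*}
1-\nu\to1
\qquad\text{but}\qquad
P\left(\|\bhat-\bstar\|_2\leq U_{\mathrm{TENet}}\right)\to0.
\end{align*}
\end{proposition}

These designs satisfy Assumption~\ref{ast:gre} for all parameter values at once, which is the form in which \cite{tomo2024} imposes it.

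\section{Grouping Effect}

The optimality equation behind Theorem~\ref{thm:main} also controls the difference between two coefficients.
Write $\X_{\cdot,j}$ for the $j$th column of $\X$, and let $r_{jk}=\X_{\cdot,j}^\top\X_{\cdot,k}/n$.

\begin{theorem}
\label{thm:group}
Let $\lambda>0$ and $\rho<1$.
If $(\hat\beta_j-\tilde\beta_j)(\hat\beta_k-\tilde\beta_k)>0$, then
\begin{align*}
|\hat\beta_j-\hat\beta_k|\leq Z\sqrt{1-r_{jk}}+(1-\alpha)|\tilde\beta_j-\tilde\beta_k|,
\qquad
Z=\frac{\sqrt{\mathcal{L}(\boldsymbol{0})}}{\lambda(1-\rho)}.
\end{align*}
\end{theorem}

This is Theorem~6 of \cite{tomo2024}, with the same $Z$ but without the hypothesis $\hat\beta_j\hat\beta_k>0$.
The proof follows that paper and \cite{zou2005}, and adds only the monotonicity of the sign.
For the ordinary Elastic Net, the corresponding hypothesis was removed by \cite{zhou2013}.

\renewcommand{\thesection}{Appendix \Alph{section}}
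\setcounter{section}{0}

\section{Proof of Theorem \ref{thm:main}}

At a minimizer, $\boldsymbol{0}$ is a subgradient, and the subdifferential of a sum of finite convex functions on $\mathbb{R}^p$ is the sum of their subdifferentials \citep[Theorem~23.8]{rockafellar1970}.
Thus $\bhat$ satisfies the optimality equation
\begin{align}
\label{eq:kkt}
\frac1n\X^\top(\by-\X\bhat)
=\mu\{\bhat-(1-\alpha)\btil\}+\lambda\alpha\rho\,\bg+\lambda(1-\alpha)\rho\,\bh,
\end{align}
where $g_j$ is the sign of $\hat\beta_j$, $h_j$ is the sign of $\hat\beta_j-\tilde\beta_j$, and the sign of a zero entry stands for some number in $[-1,1]$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bz=\X^\top\beps/n$.
Assumption~\ref{ast:noise} gives $\mathrm{E}[\exp(tz_j)]\leq\exp\{\sigma^2t^2/(2n)\}$.
By Markov's inequality with $t=\pm nc\lambda/\sigma^2$ and a union bound, $\|\bz\|_\infty\leq c\lambda$ with probability at least $1-\nu$.
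We work on this event.

Let $\bv=\bhat-\bstar$, so that $\by-\X\bhat=\beps-\X\bv$ and $\bhat-(1-\alpha)\btil=\bv-\bD_\alpha$.
The inner product of \eqref{eq:kkt} with $\bv$ gives
\begin{align}
\label{eq:inner}
\frac1n\|\X\bv\|_2^2+\mu\|\bv\|_2^2
=\bz^\top\bv+\mu\bD_\alpha^\top\bv-\lambda\alpha\rho\,\bg^\top\bv-\lambda(1-\alpha)\rho\,\bh^\top\bv
\leq\lambda F(\bv).
\end{align}
The inequality holds term by term.
For the first two terms it is H\"older's inequality.
For the last two, $\bhat_{S^c}=\bv_{S^c}$ and $\bhat-\btil=\bv-\bD$ give, respectively,
\begin{align*}
\bg^\top\bv\geq\|\bv_{S^c}\|_1-\|\bv_S\|_1,
\qquad
\bh^\top\bv\geq\|\bv-\bD\|_1-\|\bD\|_1.
\end{align*}

By \eqref{eq:inner}, $F(\bv)\geq0$ (we may assume $\lambda>0$, since otherwise $\nu>1$).
So $\bv\in\mathcal{B}$, and the left side of \eqref{eq:inner} is at least $\kappa\|\bv\|_2^2$.
Inserting $\|\bv-\bD\|_1\geq\|\bv_{S^c}\|_1-\|\bD\|_1$ and $\|\bv_S\|_1\leq\sqrt{s}\|\bv\|_2$ into $F$, we obtain
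\begin{align}
\label{eq:last}
\kappa\|\bv\|_2^2\leq\lambda F(\bv)\leq A\|\bv\|_2+C+(c-\rho)\lambda\|\bv_{S^c}\|_1.
\end{align}
If $c\leq\rho$, the last term can be dropped, and $x=\kappa\|\bv\|_2$ satisfies $x(x-A)\leq\kappa C$.
Hence $x\leq A+\sqrt{\kappa C}$, since otherwise both factors would exceed $\sqrt{\kappa C}$.
As $\kappa C\leq D$, this proves \eqref{eq:main}.
If $c>\rho$, use $\|\bv_{S^c}\|_1\leq\sqrt{p-s}\,\|\bv\|_2$ to absorb the last term of \eqref{eq:last} into $A$, and conclude in the same way.
\end{proof}

\section{Proof of Proposition \ref{prop:range}}

We choose the noise level so that the entries of $\bz=\X^\top\beps/n$ stay below $c\lambda$ while many of them exceed the threshold $\rho\lambda$ of the estimator.

\begin{proof}[Proof of Proposition \ref{prop:range}]
Choose $a,b$ with $\rho<a<b<c$.
For $p>s+1$, let $n=p+1$, and let the columns of $\X/\sqrt{n}$ be an orthonormal basis of the vectors in $\mathbb{R}^n$ with sum $0$.
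Take $\btil=\bstar$ and independent $\mathcal{N}(0,\sigma^2)$ errors with $\sigma^2=nb^2\lambda^2/(2\log p)$.
Then $\nu=2p^{1-c^2/b^2}\to0$.
A coordinate vector $\boldsymbol{e}_j$ with $j\notin S$ has $F(\boldsymbol{e}_j)\geq c-\rho>0$, so $\mathcal{B}\neq\{\boldsymbol{0}\}$ and $\phi=1$.
Therefore $U_{\mathrm{TENet}}$ does not depend on $p$.

The $z_j$ are independent $\mathcal{N}(0,b^2\lambda^2/(2\log p))$ variables.
Let $N$ count the indices $j\notin S$ with $|z_j|>a\lambda$.
A standard normal variable $G$ satisfies $\log P(|G|>t)\sim-t^2/2$ as $t\to\infty$, so $N$ is binomial with mean
\begin{align*}
(p-s)\,p^{-a^2/b^2+o(1)}\to\infty.
\end{align*}
Its variance is at most its mean, and Chebyshev's inequality shows that $N\to\infty$ in probability.

For $j\notin S$, the $j$th coordinate of \eqref{eq:kkt} reads $z_j=(1+\mu)\hat\beta_j+\lambda\rho\{\alpha g_j+(1-\alpha)h_j\}$.
Hence $(1+\mu)|\hat\beta_j|\geq|z_j|-\lambda\rho$, and
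\begin{align*}
\|\bhat-\bstar\|_2\geq\frac{(a-\rho)\lambda}{1+\mu}\sqrt{N}.
\end{align*}
The right side exceeds the constant $U_{\mathrm{TENet}}$ with probability tending to $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:group}}

\begin{proof}[Proof of Theorem \ref{thm:group}]
There is nothing to prove if $\hat\beta_j=\hat\beta_k$, so by symmetry assume $\hat\beta_j>\hat\beta_k$.
Then $g_j\geq g_k$, and the hypothesis gives $h_j=h_k$.
Subtracting the $k$th coordinate of \eqref{eq:kkt} from the $j$th yields
\begin{align*}
\mu(\hat\beta_j-\hat\beta_k)
\leq\frac1n(\X_{\cdot,j}-\X_{\cdot,k})^\top(\by-\X\bhat)+\mu(1-\alpha)(\tilde\beta_j-\tilde\beta_k).
\end{align*}
We have $\|\X_{\cdot,j}-\X_{\cdot,k}\|_2^2=2n(1-r_{jk})$ and $\|\by-\X\bhat\|_2^2\leq2n\mathcal{L}(\bhat)\leq2n\mathcal{L}(\boldsymbol{0})$.
By the Cauchy--Schwarz inequality, the first term on the right is at most $2\sqrt{(1-r_{jk})\mathcal{L}(\boldsymbol{0})}$.
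Dividing by $\mu=2\lambda(1-\rho)$ gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bickel et~al.(2009)]{bickel2009}
Bickel, P.~J., Ritov, Y., and Tsybakov, A.~B. (2009).
Simultaneous analysis of Lasso and Dantzig selector.
\emph{The Annals of Statistics}, 37(4):1705--1732.

\bibitem[Hebiri and van~de Geer(2011)]{hebiri2011}
Hebiri, M. and van~de Geer, S. (2011).
The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods.
\emph{Electronic Journal of Statistics}, 5:1184--1226. arXiv:1003.4885.

\bibitem[Huang and Zhang(2012)]{huang2012}
Huang, J. and Zhang, C.-H. (2012).
Estimation and selection via absolute penalized convex minimization and its multistage adaptive applications.
\emph{Journal of Machine Learning Research}, 13:1839--1864.
Section numbers refer to arXiv:1112.6363.

\bibitem[Koltchinskii et~al.(2011)]{koltchinskii2011}
Koltchinskii, V., Lounici, K., and Tsybakov, A.~B. (2011).
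Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion.
\emph{The Annals of Statistics}, 39(5):2302--2329. arXiv:1011.6256.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. (1970).
\emph{Convex Analysis}. Princeton University Press.

\bibitem[Takada and Fujisawa(2020)]{takada2020}
Takada, M. and Fujisawa, H. (2020).
Transfer learning via $\ell_1$ regularization.
\emph{Advances in Neural Information Processing Systems}, 33. arXiv:2006.14845.

\bibitem[Tibshirani(1996)]{tibshirani1996}
Tibshirani, R. (1996).
Regression shrinkage and selection via the lasso.
\emph{Journal of the Royal Statistical Society, Series B}, 58(1):267--288.

\bibitem[Tomo(2024)]{tomo2024}
Tomo, Y. (2024).
A note on estimation error bound and grouping effect of Transfer Elastic Net.
arXiv:2412.01010.

\bibitem[Tomo and Nakaki(2024)]{tomonakaki2024}
Tomo, Y. and Nakaki, R. (2024).
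Transfer Elastic Net for developing epigenetic clocks for the Japanese population.
\emph{Mathematics}, 12(17):2716.

\bibitem[Zhou(2013)]{zhou2013}
Zhou, D.-X. (2013).
On grouping effect of elastic net.
\emph{Statistics \& Probability Letters}, 83(9):2108--2112.

\bibitem[Zou and Hastie(2005)]{zou2005}
Zou, H. and Hastie, T. (2005).
Regularization and variable selection via the elastic net.
\emph{Journal of the Royal Statistical Society, Series B}, 67(2):301--320.

\end{thebibliography}

\end{document}
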